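# Instance-Optimal On-line Learning of Lipschitz Functions on Any Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line learning of 1-Lipschitz functions on an arbitrary metric space, scoring an algorithm by the sum of its absolute prediction errors. For a sequence $\mathbf x$ of inputs, let $\mathrm{opt}(\mathbf x)$ be the least worst-case error attainable by an algorithm that is shown all of $\mathbf x$ beforehand. We give a single deterministic algorithm, which sees only the past labels and the distances between the inputs so far, whose error is $O(\mathrm{opt}(\mathbf x))$ on every sequence in every metric space. The constant is absolute. We also determine $\mathrm{opt}(\mathbf x)$ to within a constant factor, and prove that no algorithm that is linear in the labels has this guarantee.

## 1 Introduction

This paper concerns what a learner can gain from the bare assumption that similar inputs have similar outputs.

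We work in the model of Kimber and Long [16], with the interval replaced by a metric space $(X,d)$. An unknown function satisfies $|f(x)-f(y)|\le d(x,y)$. On trial $t=0,1,\dots,m$,

- an input $x_t\in X$ arrives,
- the learner announces a guess $\hat y_t$, and
- the label $f(x_t)$ is revealed.

The learner pays $\sum_{t=1}^m|\hat y_t-f(x_t)|$.

Long [17] proved that on $[0,1]$ the best worst-case error is $\Theta(\sqrt{\log m})$, and that linear interpolation attains it. The nearest neighbor rule can pay $\Theta(\log m)$ there, so the gain comes from exploiting the line. A general metric space may contain many approximate lines, which cross, split and break off at different scales, and which become visible only as inputs arrive. We ask how much of this structure is useful, and whether a learner can use it without being told about it.

Let $\mathrm{opt}(\mathbf x)$ be the best worst-case error of a learner designed for the particular ordered sequence $\mathbf x=(x_0,\dots,x_m)$. We construct an algorithm $A$ whose worst-case error satisfies
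$$\mathrm{err}(A,\mathbf x)=O(\mathrm{opt}(\mathbf x))\tag{1}$$
for all $\mathbf x$, with a constant independent of $m$ and of the space. Thus advance knowledge of the space, the inputs and their order is worth only a constant factor. This is a special feature of Lipschitz functions: for thresholds on a line, knowing the inputs reduces the error from order $m$ to order $\log m$. (See [5] for such comparisons in classification.)

We also show that
$$\mathrm{opt}(\mathbf x)=\Theta(L+V),\tag{2}$$
where $L$ is the weight of a minimum spanning tree of the inputs, and $V$ is the value of a convex program with one constraint for each nearly straight path through them. Table 1 compares these results with what was available before.

| | previous | current |
|---|---|---|
| error, inputs known in advance | $O(L\sqrt{\log m})$ | $\Theta(L+V)$ |
| error, nothing known in advance | $O(L\log m)$ | $\Theta(L+V)$, which is $O(L\sqrt{\log m})$ |
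| ratio of the latter to $\mathrm{opt}(\mathbf x)$ | $O(\log m)$ | $O(1)$ |

*Table 1: Bounds valid in every metric space. The first previous bound comes from running the algorithm of [17] along a short tour of the inputs. The second is for the nearest neighbor rule, and is the bound for greedy Steiner trees [1, 14]. The third follows from it and the easy Lemma 9.*

The optimal algorithm for the interval predicts with a linear combination of past labels. So do nearest neighbor averages, kernel interpolation, and harmonic interpolation on graphs. We prove that no such algorithm satisfies (1).

Since [17], other powers of the error have been studied for intervals and cubes by Geneson and Zhou [12], Xie [18], and Doron-Arad, Mehalel and Mossel [10]. Attias et al. [2] characterize the worst-case error of an arbitrary known class by a supremum over adversary trees. These results concern the worst sequence in a given space.

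Our proofs adapt ideas from several sources. The action argument, and an adversary that passes when a slope becomes too large, are from [16, 17]. Lemmas 4 and 5 belong to the theory of quantitative flatness begun by Dorronsoro [11] and Jones [15]. Their closest metric relatives are in [3] and, for doubling curves, in [9]. The potential used for Lemma 4 resembles those used for light spanners [7]. Lemma 10 is in the spirit of the strong $A_\infty$ weights of [8] and of constructions of non-differentiable Lipschitz functions [4].

A known Lipschitz bound other than 1 is handled by rescaling the labels. Our constants are large, and we have not tried to reduce them.

## 2 Definitions

We write $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$ for an absolute constant $C$. A *scale* is a number $2^k$ with $k\in\mathbf Z$.

A repeated input can be predicted exactly and then ignored, so we assume that $x_0,\dots,x_m$ are distinct. Let $S$ be the set of inputs, $L$ the weight of its minimum spanning tree, and $B(x,r)=\{y\in S:d(x,y)\le r\}$. Define
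$$\mathrm{err}(A,\mathbf x)=\sup_f\sum_{t=1}^m|\hat y_t-f(x_t)|,\qquad \mathrm{opt}(\mathbf x)=\inf_A\mathrm{err}(A,\mathbf x),$$
where $f$ ranges over 1-Lipschitz functions. Every such function on $S$ extends to $X$, so only $S$ matters. The infimum is taken after $\mathbf x$ is fixed.

The *radius* $r_t=r(x_t)$ is the largest scale not exceeding $\min_{s<t}d(x_s,x_t)$, and $r_0=\infty$. Thus
$$d(x_s,x_t)\ge r_t\ge\min(r_s,r_t)\qquad(s<t).\tag{3}$$

A *path* $P$ is a sequence $p_0,\dots,p_n$ of distinct inputs, called its vertices. The *parameter* of $p_i$ is $\tau_i=\sum_{k<i}d(p_k,p_{k+1})$, and the length of $P$ is $\ell=\tau_n$. We call $P$ *straight* if $d(p_i,p_k)\ge0.9\,|\tau_i-\tau_k|$ for all $i,k$. By $d(x,P)$ we mean the distance from $x$ to the nearest vertex.

Numbers $w_j\in[0,r_j]$, $1\le j\le m$, are *admissible* if, for every straight path $P$,
$$\sum_{j:\ r_j\le\ell,\ d(x_j,P)\le r_j/4}\frac{w_j^2}{r_j}\ \le\ \ell .\tag{4}$$
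Let $V$ be the maximum of $\sum_jw_j$ over admissible $w$.

Our main results are the following.

**Theorem 1** *There are a deterministic algorithm $A$ and a constant $C$ such that, for every sequence $\mathbf x$ in every metric space,*
$$\mathrm{err}(A,\mathbf x)\le C\,\mathrm{opt}(\mathbf x).$$
*On trial $t$, the algorithm uses only past labels and distances among $x_0,\dots,x_t$, and performs $O(t)$ arithmetic and rounding operations.*

In particular, for every $X$ and $m$, algorithm $A$ is within a factor $C$ of the minimax error for $m$ trials on $X$.

**Theorem 2** *For every $\mathbf x$, $\mathrm{opt}(\mathbf x)=\Theta(L+V)$.*

Both theorems follow from Theorems 8 and 12 below. Call an algorithm *linear* if $\hat y_t=\sum_{s<t}c_{t,s}f(x_s)$, with coefficients determined by the distances among $x_0,\dots,x_t$.

**Theorem 3** *For every linear algorithm $A'$, the ratio $\mathrm{err}(A',\mathbf x)/\mathrm{opt}(\mathbf x)$ is unbounded.*

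## 3 The upper bound

Call $B(x,r)$ *$\epsilon$-flat* if there is a map $\psi:B(x,r)\to\mathbf R$ with $\big||\psi(y)-\psi(y')|-d(y,y')\big|\le\epsilon r$ for all $y,y'$ in it. The first lemma says that the spanning tree pays for all balls that are not flat. It needs no assumption on dimension.

**Lemma 4** *Fix $\epsilon\in(0,1)$ and $M\ge1$. For each scale $r$, let $Y_r\subseteq S$ have pairwise distances at least $r/M$, and suppose that no $B(y,r)$ with $y\in Y_r$ is $\epsilon$-flat. Then $\sum_r r|Y_r|\le C(\epsilon,M)L$.*

**Proof:** In Appendix A. □

Next, fix a path $P$ and a 1-Lipschitz $f$. Embed $S$ isometrically in a normed space, join consecutive vertices by segments, and interpolate $f$ linearly along them. This defines $d(\alpha,\beta)$ and $f(\alpha)$ for all parameters $\alpha,\beta\in[0,\ell]$. For an interval $I\subseteq[0,\ell]$, let $\Omega(I)$ be the least number such that

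- every subinterval of $I$ longer than $\Omega(I)$ contains the parameter of a vertex, and
- for some $\mu,\mu'\in\mathbf R$ and all $\alpha\le\beta$ in $I$,
$$|d(\alpha,\beta)-\mu(\beta-\alpha)|\le\Omega(I),\qquad|f(\beta)-f(\alpha)-\mu'(\beta-\alpha)|\le\Omega(I).$$

Note that $\Omega$ is monotone under inclusion. We abbreviate $[\tau-r,\tau+r]$ to $[\tau\pm r]$.

**Lemma 5** *Consider a family of intervals $[\tau\pm r]\subseteq[0,\ell]$, where each $\tau$ is the parameter of a vertex and each $r$ is a scale. If no point lies in more than $N$ of them of equal length, then $\sum_I\Omega(I)^2/|I|\lesssim N\ell$.*

**Proof:** In Appendix B. □

We also need the levels of a cover tree [6]. Put $\nu(x_0)=\infty$. For $t\ge1$, the *rank* $\nu(x_t)$ is the least scale $\nu$ such that some earlier input of rank greater than $\nu$ is at distance less than $2\nu$ from $x_t$. Then $\nu(y)\ge r(y)$, and minimality gives
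$$d(y,y')\ge\min(\nu(y),\nu(y'))\qquad(y\ne y').\tag{5}$$
Applying the definition repeatedly shows that, for every scale $r$, each input $y$ is within $2r$ of an input of rank at least $r$ that is no later than $y$.

If some input $u$ earlier than $x$ has $r(u)>r(x)$ and $d(x,u)\le32r(x)$, choose one such $u$ as the *parent* of $x$. An input other than $x_0$ with no parent is an *orphan*.

**Lemma 6** *If $x$ is an orphan of radius $r$, then two distinct earlier inputs in $B(x,34r)$ have ranks in $[r,64r]$.*

**Proof:** Starting at $x$, move repeatedly to the nearest earlier input, until $x_0$ is reached. Inside $B(x,32r)$ the points visited have radius at most $r$. So the walk leaves this ball, and does so by steps shorter than $2r$. For $k=1,2,3$ it therefore visits a point whose distance from $x$ is in $[10kr,(10k+2)r)$. Within $2r$ of these we find three distinct inputs of rank at least $r$, all earlier than $x$. By (5), at most one has rank $128r$ or more. □

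For the rest of this section, flat means $10^{-3}$-flat. Let $D(y)$ be the largest scale $r\le512\nu(y)$ for which $B(y,r)$ is not flat, or 0 if there is none. We have $D(x_0)\le1000L$, so Lemma 4 and (5) give
$$\sum_{y\in S}D(y)\lesssim L.\tag{6}$$
The next lemma shows that $D(y)$ controls the distance from $y$ to any finely sampled straight path that passes nearby.

**Lemma 7** *Let $P$ be straight, and let $\delta=d(y,P)$ be attained at a vertex $p$ with parameter $\tau$. If $\delta\le64\nu(y)$ and $[\tau\pm2\delta]\subseteq[0,\ell]$, then $\delta\le D(y)+\Omega([\tau\pm2\delta])$.*

**Proof:** Suppose not. Then there are vertices $p_-$ before $p$ and $p_+$ after $p$ whose parameters differ from $\tau$ by amounts in $[\delta/2,3\delta/2]$. For the scale $r\in[3\delta,6\delta)$, the ball $B(y,r)$ contains $p,p_-,p_+$ and is flat. So it maps to $\mathbf R$ with additive error at most $0.006\delta$. By straightness, the images of $p_-$ and $p_+$ lie on opposite sides of the image of $p$. The one on the same side as $y$ is within $0.6\delta$ of $y$, a contradiction. □

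**The algorithm.** Let $\kappa=10^{-6}$. Each input $w$ has an *account*, which is the total error made so far on its children and grandchildren. A child $y$ of $w$ is *retired* once $r(y)$ is at most $\kappa$ times the account of $w$. At any moment, the *stand-in* for a child $y$ is the latest sibling that arrived before $y$ and is not retired. If there is none, it is the parent of $y$.

Each input other than $x_0$ has a *pair*, from which a slope will be read. The pair of an orphan is fixed on arrival, by Lemma 6. The pair of a child consists of that child followed by its current stand-in.

Given $x=x_t$, algorithm $A$ proceeds as follows.

1. The *head* $u$ is the parent of $x$, or $x$ itself if $x$ is an orphan. If $u=x_0$, predict the label of the nearest earlier input. Otherwise let $(y,z)$ be the pair of $u$.
2. The *base* $b$ is the stand-in for $x$, or $y$ if $x$ is an orphan.
3. With $Q=d(x,y)^2+d(b,z)^2-d(x,z)^2-d(b,y)^2$, compute
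$$f(b)+\mathrm{sign}(Q)\,d(x,b)\,\frac{f(z)-f(y)}{d(y,z)}.$$
4. Predict this number, clipped to $[f(x')\pm d(x,x')]$, where $x'$ is the nearest earlier input.

On a line $Q=2(x-b)(z-y)$, so step 3 is exact for affine $f$. Stand-ins and retirement keep a small cluster lying off the line from spoiling predictions at many larger scales.

**Theorem 8** *For every $\mathbf x$, $\mathrm{err}(A,\mathbf x)\lesssim L+V$.*

**Proof:** Fix $f$. Let $e_t$ be the error on trial $t$, and let $T=\sum_te_t$. Clipping never increases an error, and it ensures that $e_t<4r_t$.

*Step 1: trials that can be paid for outright.* Call $y$ *live* if it is an orphan with $r(y)>D(y)$, or if it is a child of some $w$, is never retired, and has $r(y)>D(w)$. A trial is *regular* if its input and its head are live.

The children of $w$ of radius $r$ have pairwise distances in $[r,64r]$. If there are more than 70 of them, then $B(y,64r)$ is not flat for any of them, so each has $D(y)\ge r$. Hence, for any $\beta$, the children of $w$ of radius at most $\beta$ have total radius at most
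$$140\beta+\sum_{y\text{ a child of }w}D(y).\tag{7}$$
The final accounts sum to at most $2T$. By (6) and (7), the inputs other than $x_0$ that are not live have total radius at most $280\kappa T+O(L)$. Apply (7) again to their children, and to the children of $x_0$, whose radii are at most $L$. It follows that the irregular trials have total error at most
$$4\cdot141\cdot280\,\kappa T+O(L)\le T/2+O(L).\tag{8}$$

*Step 2: regular trials reuse little.* Consider a regular trial $t$, with $x,u,b,y,z$ as in the algorithm. Let $s=\max(r(x),r(b))$ if $b$ is a sibling of $x$, and $s=r(x)$ otherwise. Let $j(t)$ be the index of $z$ if $z$ is a sibling of $u$ with $r(z)>r(u)$, and the index of $u$ otherwise. Put $R=r_{j(t)}$.

Siblings with radii $r'\le r$ are at distance at least $\max(r',r-32r')\ge r/33$. Therefore $s\le r(u)\le R$, and
$$d(x,u),\,d(b,u)\le34s,\quad d(x,b)\ge s/33,\qquad d(y,u),\,d(z,u)\le64R,\quad d(y,z)\ge R/33.\tag{9}$$

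A live child is never retired. So, over the whole run, a given input stands in for at most one live sibling and at most one live child. A given input $p$ also lies in the pair of only $O(1)$ live orphans. Indeed, their radii take at most seven values, and those of radius $r$ are $r$-separated and lie in a flat ball of radius $128r$. Finally, $u$ has at most 70 children of any radius $r>D(u)$, since $B(u,32r)$ is flat. We conclude:

(a) Each input is the base of $O(1)$ regular trials, and ever belongs to the pair of only $O(1)$ live heads.

(b) The regular trials with a given value of $j(t)$ have at most two different heads.

(c) Among the regular trials with a given head, each value of $s$ occurs $O(1)$ times.

Let $c>0$ be a small constant, chosen in Step 3. Define the nondecreasing function
$$\phi_t(\delta)=\begin{cases}s\delta/r(u)&\text{if }\delta\le cs,\\ s&\text{otherwise.}\end{cases}$$
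By (c), for every $u$ and $\delta\ge0$,
$$\sum_{t\text{ regular, with head }u}\phi_t(\delta)\lesssim\delta.\tag{10}$$

Suppose that $p$ stands in for a sibling, and that their parent is $w$. We call $p$ *buried* if $r(p)\le D(w)$, and then put $D^*(p)=D(p)+D(w)$. In all other cases $D^*(p)=D(p)$. Let
$$\alpha_t=D(x)+D^*(b),\qquad\gamma_t=D(u)+D(y)+D^*(z).$$

*Step 3: one trial, compared with a straight path.* Let $t$ be regular and $j=j(t)$. Let $P$ be any straight path with $d(x_j,P)\le R/4$. For an input $p$, write $\delta_p=d(p,P)$, and let $\tau_p$ be the parameter of a nearest vertex. Fix a large constant $K$, a power of 2, and assume that $[\tau_{x_j}\pm2KR]\subseteq[0,\ell]$. Put
$$\omega_u(r)=\Omega([\tau_u\pm r]),\qquad H=\omega_u(KR),\qquad Z=\sum_{\text{scales }r\in[Ks,KR]}\omega_u(r)/r .$$
We claim that, for an absolute constant $C_1$,
$$e_t\le C_1\big(\alpha_t+\phi_t(\gamma_t)+\phi_t(H)+sZ\big).\tag{11}$$
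Since $e_t\le4s$, we may assume that $\alpha_t,\gamma_t,H\le cs$.

The points $x,b,u,y,z$, and the parent of $u$ if it has one, are within $O(R)$ of $x_j$. By straightness and the choice of $K$, the last term in Lemma 7 is at most $H$ for each of them. If $\delta_u\le s$, then for $x,b,u$ that term is at most $\omega_u(Ks)$.

We will pass from parents to children by the following observation. Suppose that $p$ is a child of $w$, that $\delta_w\le D(w)+G$, and that $G$ bounds the last term in Lemma 7 for $p$. If $r(p)>\max(D(w),G)$, then $\delta_p\le34r(p)$, so Lemma 7 applies to $p$. Otherwise we use $\delta_p\le32r(p)+\delta_w$. In both cases,
$$\delta_p\lesssim D(p)+G+D(w)\,\mathbf 1[r(p)\le D(w)].\tag{12}$$

If $u$ is an orphan, then $u=x_j$, and Lemma 7 applies directly to $u,y,z$. If $u$ has a parent $v$, then $\delta_v\le33R\le64\nu(v)$, so $\delta_v\le D(v)+H$. Since $r(u)>\max(D(v),H)$, Lemma 7 then applies to $u=y$. The point $z$ is either $v$ or is covered by (12).

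Either way, $\delta_u\le D(u)+H\le s$, and hence $\delta_u\le D(u)+\omega_u(Ks)$. Now use (12) for those of $x,b$ that are children of $u$. (If $x$ is an orphan, then $x=u$, $b=y$ and $s=R$.) We obtain
$$\delta_x+\delta_b\lesssim\alpha_t+\omega_u(Ks),\qquad\delta_y+\delta_z\lesssim\gamma_t+H.\tag{13}$$
All these distances are $O(cs)$. For small $c$, (9) shows that $|\tau_x-\tau_b|$ has order $s$ and that $|\tau_z-\tau_y|$ has order $R$. Also $\tau_x,\tau_b\in[\tau_u\pm Ks]$ and $\tau_y,\tau_z\in[\tau_u\pm KR]$.

Let $\mu_r,\mu'_r$ be the numbers in the definition of $\omega_u(r)$, and put $\mu=\mu_{KR}$ and $\mu'=\mu'_{KR}$. By straightness, $1/2\le\mu\le2$. For $p,p'\in\{x,b,y,z\}$ we have $d(p,p')=\mu|\tau_p-\tau_{p'}|+O(cs)$. Hence
$$Q=2\mu^2(\tau_x-\tau_b)(\tau_z-\tau_y)+O(csR).$$
We fix $c$ so small that $Q$ has the sign of the first term.

Testing on the endpoints of $[\tau_u\pm r]$ gives $|\mu_r-\mu_{2r}|+|\mu'_r-\mu'_{2r}|\lesssim\omega_u(2r)/r$. So, for both $(\alpha,\beta)=(\tau_b,\tau_x)$ and $(\alpha,\beta)=(\tau_y,\tau_z)$,
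$$\frac{d(\alpha,\beta)}{|\beta-\alpha|}=\mu+O(Z),\qquad\frac{f(\beta)-f(\alpha)}{\beta-\alpha}=\mu'+O(Z).$$
The first quotient is at least $0.9$, and the second has absolute value at most 1. Their ratios for the two pairs therefore differ by $O(Z)$, which gives
$$\left|f(\tau_x)-f(\tau_b)-\mathrm{sign}(Q)\,d(\tau_b,\tau_x)\frac{f(\tau_z)-f(\tau_y)}{d(\tau_y,\tau_z)}\right|\lesssim sZ.$$
Replacing the four vertices by $x,b,y,z$ changes the left side by $O(\delta_x+\delta_b+(s/R)(\delta_y+\delta_z))$. Since $\omega_u(Ks)\le KsZ$, (13) now gives (11).

*Step 4: the part of (11) that does not involve $P$.* For regular $t$, let
$$e'_t=\min\{e_t,\ C_1(\alpha_t+\phi_t(\gamma_t))\}.$$
We claim that $\sum_te'_t\lesssim L$. Since $\gamma_t$ is a sum of at most four terms $\delta$, we can bound $\phi_t(\gamma_t)$ by the sum of the values $\phi_t(4\delta)$. By (a), (10) and (6), the terms $D(x),D(b),D(u),D(y),D(z)$ then contribute $O(L)$ in all.

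What remains is a contribution of $\min(e_t,O(D(w)))$ whenever a buried child of $w$ serves as $b$ or $z$. That child is not retired, so the account of $w$ is below $D(w)/\kappa$ before the trial. The error $e_t$ is then added to this account. Hence all but the last of these trials contribute at most $D(w)/\kappa$ together, and the last contributes $O(D(w))$. Summing over $w$ proves the claim.

*Step 5: the rest is admissible.* Let $w_j$ be the sum of $e_t-e'_t$ over the regular trials with $j(t)=j$. By (b) and (c), $w_j\lesssim r_j$.

Fix a straight path $P$, and consider the indices $j$ that occur in (4). By (3), those of a given radius $r$ have parameters $\tau_{x_j}$ at least $r/2$ apart. So only $O(1)$ of them are within $2Kr$ of an end of $[0,\ell]$. Over all scales $r\le\ell$, these indices contribute $O(\ell)$ to (4).

For each remaining $j$, sum (11) using (10) and (c). This gives
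$$w_j\lesssim\sum_u\sum_{k\ge0}\omega_u(2^{-k}Kr_j),$$
where $u$ ranges over the at most two heads in (b). By the Cauchy–Schwarz inequality,
$$\frac{w_j^2}{r_j}\lesssim\sum_{k\ge0}2^{-k/2}\sum_u\frac{\omega_u(2^{-k}Kr_j)^2}{2^{-k}r_j}.$$
For fixed $k$, the intervals of equal length that occur here overlap $O(1)$ times, because $|\tau_u-\tau_{x_j}|\lesssim r_j$. By Lemma 5, the sum over $j$ is $O(\ell)$.

Thus $w$ becomes admissible when divided by an absolute constant, and $\sum_jw_j\lesssim V$. Together with (8) and Step 4, this gives $T\le T/2+O(L+V)$. □

## 4 The lower bound

We construct random targets for the given ordered sequence. The bounds therefore also hold for the expected error of a randomized algorithm. The first construction uses the standard clustering behind dual bounds for spanning trees (see [13]).

**Lemma 9** $\mathrm{opt}(\mathbf x)\ge L/8$.

**Proof:** Let $n(r)$ be the number of components of the graph that joins inputs at distance at most $r$. For $t\ge1$, let $s_t$ be the largest scale at which $x_t$ is the earliest point of its component, and let $C_t$ be that component. Then
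$$L=\int_0^\infty(n(r)-1)\,dr\le\sum_{\text{scales }r}r\,(n(r)-1)=2\sum_ts_t.$$
Let $f=\frac14\sum_t\pm s_t\mathbf 1_{C_t}$, with independent uniform signs. Sets $C_t$ of the same scale are disjoint, and $C_t$ separates only points more than $s_t$ apart. So $f$ is 1-Lipschitz. The $t$th sign does not affect earlier labels, so the expected error on trial $t$ is at least $s_t/4$. □

To force error of order $V$, we will add a random bump of height about $w_j$ at each $x_j$, as in [17]. Two difficulties arise off the line. Slopes can accumulate over many scales, and they can do so in many directions. Lemmas 10 and 11 deal with these in turn.

Fix an admissible $w$ with sum $V$. Choose a set $J$ of indices on which $\log_2r_j$ is constant modulo 5, with $\sum_{j\in J}w_j\ge V/5$. For $j\in J$, put $a_j=w_j/r_j$, $h_j=r_j/16$ and $\chi_j(x)=\max(0,\,1-4d(x,x_j)/r_j)$. By (3), balls $B(x_j,r_j/4)$ of equal radius are disjoint. For a small absolute constant $\lambda>0$, define
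$$E(x,r)=\sum_{j\in J:\ r_j>r}a_j^2\chi_j(x),\qquad W(x,r)=e^{-\lambda E(x,r)},\qquad W_j=W(x_j,r_j).$$

The function $W(x,r)$ is nondecreasing in $r$. We have $|E(x,r)-E(y,r)|\le8d(x,y)/r$ and $E(x,r/2)-E(x,r)\le1$. Hence, for any constant $M$,
$$W(y,r')=(1+O(\lambda))\,W(x,r)\quad\text{if }d(x,y)\le Mr\text{ and }r/M\le r'\le Mr.\tag{14}$$
We use (14) only with absolute constants $M$, and we write $\approx$ for equality up to a factor $1+O(\lambda)$.

For $x\ne y$, let $W_{xy}=\min\{W(x,d(x,y)),\,W(y,d(x,y))\}$ and $q(x,y)=W_{xy}\,d(x,y)$. Let $\rho$ be the shortest-path metric on $S$ with edge lengths $q$. Admissibility implies that these discounts create no significant shortcuts.

**Lemma 10** *If $\lambda$ is small enough, then $0.99\,q\le\rho\le q$.*

**Proof:** In Appendix C. □

Next we build one function that serves as a local coordinate around most of the points $x_j$.

**Lemma 11** *There is an absolute constant $c_1>0$ such that, if $\lambda$ is small enough, there are $F:S\to\mathbf R$ and $J'\subseteq J$ with the following properties.*

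1. *$|F(x)-F(y)|\le5q(x,y)$ for all $x\ne y$.*
2. *If $j\in J'$ and $h_j\le d(x,x_j)\le2h_j$, then $|F(x)-F(x_j)|\ge c_1W_jh_j$.*
3. *$\sum_{j\in J\setminus J'}r_j\lesssim L$.*

**Proof:** Call $\{x:h_j\le d(x,x_j)\le2h_j\}$ the *ring* of $j$. Start with $F=0$, and process $J$ in order of decreasing radius. If $|F-F(x_j)|\le W_jh_j/4$ throughout $B(x_j,2h_j)$, replace $F$ on that ball by
$$\max\{F,\ F(x_j)+W_jh_j/2-\rho(x_j,\cdot)\}.$$
Otherwise do nothing. A replacement changes values by at most $\frac34W_jh_j$. By Lemma 10 and (14), it changes nothing on the ring.

Fix $x,y$. If a step with $h_j\ge d(x,y)$ changes either value, then both points are in $B(x_j,2h_j)$. Such steps therefore preserve the inequality $|F(x)-F(y)|\le\rho(x,y)$. A later step that changes either value has $W_j\le(1+O(\lambda))W_{xy}$, and each point is changed at most once per radius. Summing a geometric series gives property 1.

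Suppose that the ring of $j$ is nonempty. Just after step $j$, some $y\in B(x_j,2h_j)$ has $|F(y)-F(x_j)|\ge W_jh_j/4$. Distinct radii differ by a factor of at least 32, so later steps change values in this ball by at most $W_jh_j/16$. At the end, then, $|F(y)-F(x_j)|\ge W_jh_j/8$.

Let $J'$ be the set of indices that satisfy property 2. If $j\notin J'$, then besides such a $y$ there is a point $y'$ in the ring with $|F(y')-F(x_j)|<c_1W_jh_j$. On the three points $x_j,y,y'$, consider the metric
$$\frac1{h_j}\sqrt{d(p,p')^2+(F(p)-F(p'))^2/W_j^2}.\tag{15}$$
For $c_1\le1/16$, property 1 shows that the three distances $d(p,p')$ lie in $[h_j/96,4h_j]$.

If a triangle inequality for (15) is tight, then all three pairs have the same value of $|F(p)-F(p')|/d(p,p')$. This is impossible when $F(y')=F(x_j)$. The normalized configurations form a compact set. So there are absolute constants $c_1,c_2>0$ for which all three triangle inequalities have slack at least $c_2$.

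To apply Lemma 4 we need a single metric. Let
$$q'(p,p')=\sqrt{d(p,p')^2+(F(p)-F(p'))^2/W_{pp'}^2},$$
and let $d'$ be its shortest-path metric. Then $d\le d'\le q'\le6d$. A shortest $d'$-path from $p$ to $p'$ has $d$-length at most $6d(p,p')$. So each of its edges has $W$-value at most $(1+O(\lambda))W_{pp'}$, and the triangle inequality in the plane gives $d'(p,p')\approx q'(p,p')$.

On our three points, $d'/h_j$ is therefore within $O(\lambda)$ of (15). For small $\lambda$, the $d'$-ball of radius $r_j$ about $x_j$ is not $\epsilon$-flat, for an absolute $\epsilon>0$. Lemma 4, applied to $(S,d')$, gives property 3. □

We now fix $\lambda$, and prove the main result of this section.

**Theorem 12** *For every $\mathbf x$, $L+V\lesssim\mathrm{opt}(\mathbf x)$.*

**Proof:** Let $\theta(\xi)=\max(0,1-\xi^2)^2$, which has a Lipschitz derivative. All indices below range over $J'$. For $x\in B(x_j,2h_j)$, put
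$$\xi_j(x)=\frac{F(x)-F(x_j)}{c_1W_jh_j},\qquad g_j(x)=a_jh_j\,\theta(\xi_j(x)),\qquad k_j(x)=\frac{a_j\,\theta'(\xi_j(x))}{c_1W_j}.$$
Set $g_j=k_j=0$ elsewhere. By property 2, both functions vanish unless $d(x,x_j)<h_j$. In particular they vanish at all inputs earlier than $x_j$.

Suppose that $d(x,y)\le h_j$, and that $g_j$ or $k_j$ is nonzero at $x$ or at $y$. Then both points lie in $B(x_j,2h_j)$, which happens for at most one $j$ of each radius. Also $|F(x)-F(y)|\lesssim W_jd(x,y)$. Hence
$$|g_j(y)-g_j(x)-k_j(x)(F(y)-F(x))|\lesssim\frac{d(x,y)^2}{h_j},\qquad|k_j(x)-k_j(y)|\lesssim\frac{d(x,y)}{W_jh_j}.\tag{16}$$

Choose $\sigma_j\in\{-1,0,1\}$ in order of arrival, as follows. Let $N_j=\sum_{i<j}\sigma_ik_i(x_j)$, and let $\Lambda\ge1$ be a constant. If $|N_j|\le\Lambda/W_j$, let $\sigma_j$ be a fresh uniform sign. Otherwise *pass*, setting $\sigma_j=0$. Put $g=\sum_j\sigma_jg_j$.

If $i\ne j$ and $k_i(x_j)\ne0$, then $i<j$ and $r_i>r_j$. So $N_j$ can equally be written as a sum over $r_i>r_j$.

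First, passes are unlikely. The $\sigma_i$ are martingale differences. If $k_i(x_j)\ne0$, then $\chi_i(x_j)\ge3/4$ and $W_i\approx W(x_j,r_i)$. Therefore
$$\mathbf E N_j^2\lesssim\sum_{i:\ r_i>r_j}a_i^2\chi_i(x_j)\,e^{2\lambda E(x_j,r_i)}\le\int_0^{E(x_j,r_j)}e^{2\lambda\xi}\,d\xi\le\frac1{2\lambda W_j^2}.$$
By Chebyshev's inequality, we can fix an absolute $\Lambda$ so that each pass has probability at most $1/2$.

Second, $g$ is always $O(1)$-Lipschitz. Fix $x\ne y$. The terms with $h_j<d(x,y)$ contribute $O(d(x,y))$ to $g(y)-g(x)$, by a geometric series. By (16), the other terms contribute
$$N\cdot(F(y)-F(x))+O(d(x,y)),\qquad\text{where }N=\sum_{j:\ h_j\ge d(x,y)}\sigma_jk_j(x).$$
If this sum has a nonzero term, let $i$ index the one of least radius. There was no pass at $i$, and $d(x,x_i)<h_i$. Every $j$ of larger radius with $k_j(x)\ne k_j(x_i)$ has $W_j\approx W(x_i,r_j)\ge W_i$. So (16) gives
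$$|N|\le|k_i(x)|+|N_i|+\sum_{j:\ r_j>r_i}|k_j(x)-k_j(x_i)|\lesssim1/W_i.$$
Since $|F(y)-F(x)|\lesssim W_id(x,y)$, the function $g$ is $C_2$-Lipschitz for an absolute constant $C_2$.

Take $f=g/C_2$ as the target. The labels before trial $j$ depend only on the $\sigma_i$ with $i<j$, and
$$g(x_j)=\sum_{i<j}\sigma_ig_i(x_j)+\sigma_jw_j/16.$$
Thus any algorithm has expected error at least $w_j/(32C_2)$ on trial $j$. By property 3,
$$32C_2\,\mathrm{opt}(\mathbf x)\ge\sum_{j\in J'}w_j\ge V/5-O(L).$$
Lemma 9 completes the proof. □

## 5 Linear algorithms

**Proof (of Theorem 3):** Fix $n$, put $N=2^n$, and let $K$ be large. Let $R_1=1/2$ and $R_{i+1}=2^{-N-1}R_i$. For $i\le K$, the *sites* of stage $i$ are the odd multiples of $R_i$ in $[0,1]$. An input has a *position* in $[0,1]$ and one further coordinate $f_u$ for each site $u$. Distances are measured in the maximum norm, and $x_0$ is the origin.

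We visit the sites stage by stage. A site $u$ of stage $i$ will receive a number $k(u)\in\{1,\dots,N\}$; put $\delta_u=2^{-k(u)}R_i$. We first present an input at position $u$. We then present $n$ inputs at positions $u+2^{-k}R_i$, where the values $k$ follow a binary search for $k(u)$. An input of this site is *raised* if its position is at most $u+\delta_u$. It then has $f_u=\delta_u$. All other extra coordinates are 0.

The position of a raised input differs by at least $\delta_u$ from those of the unraised inputs of its site, and of all inputs presented before that site. So the distances seen during the visit do not depend on $k(u)$, and neither do the coefficients used by $A'$.

At each step of the search, add up the coefficients that $A'$ puts on the raised inputs of the site. Declare the new input raised exactly when this sum is below $1/2$. The $n$ answers determine $k(u)$. On the target $f_u$, each of these $n$ trials has error at least $\delta_u/2$.

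Finally, present all missing inputs whose position is a multiple of $2R_{K+1}$ and whose other coordinates are 0. Let $\Delta=\sum_u\delta_u$. Then $\Delta\ge K2^{-N-1}$ and $\log m=O(KN)$.

Each function $\frac12\sum_u\pm f_u$ is 1-Lipschitz on $S$, since an input has at most one nonzero extra coordinate. Averaging over the signs and using linearity, we get $\mathrm{err}(A',\mathbf x)\ge n\Delta/4$.

On the other hand, $L\le1+2\Delta$, and the unraised inputs form a straight path $P$ of length 1. The raised inputs of site $u$ with radius below $4\delta_u$ have total radius $O(\delta_u)$. All other indices occur in (4) for $P$. Among them, $O(1/r)$ have radius $r$, so their total radius is $O(\log m)$. The Cauchy–Schwarz inequality gives $V\lesssim\Delta+\sqrt{\log m}$.

For large $K$, Theorem 8 therefore gives $\mathrm{opt}(\mathbf x)\lesssim\Delta$. Since $n$ was arbitrary, the ratio is unbounded. □

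## A Proof of Lemma 4

Embed $S$ isometrically in a normed space. A *$\delta$-skeleton* is a finite family of nonempty sets, called *pieces*, such that each has diameter at most $\delta$, their intersection graph is connected, and every input is within $\delta$ of a piece. Its *cost* is the sum of the diameters. Let $\Phi(\delta)$ be the infimum of the costs. Then $\Phi$ is nonincreasing, and cutting a minimum spanning tree into short segments shows that $\Phi\le L$.

Fix a scale $\gamma\le\min(\epsilon/27,\,1/(24M))$. We will show that
$$\Phi(\gamma r)-\Phi(16r)\ge\frac{\gamma r|Y_r|}{80M}.\tag{17}$$
Summing over $r$ proves the lemma, since the left sides total at most $L\log_2(16/\gamma)$.

Put $\delta=\gamma r$ and take any $\delta$-skeleton. Let $Y'$ be a maximal subset of $Y_r$ with pairwise distances greater than $4r$.

Suppose first that $|Y_r|>80M|Y'|$. By connectivity, for each $y\in Y_r$ the pieces lying wholly within distance $r/(3M)$ of $y$ cost at least $r/(3M)-2\delta\ge r/(4M)$. These families are disjoint. Assign each $y$ to a point of $Y'$ within distance $4r$, and merge the pieces assigned to each point of $Y'$ into one piece, of diameter at most $10r$. This saves at least $r|Y_r|/(4M)-10r|Y'|\ge r|Y_r|/(8M)$, which suffices for (17).

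Now suppose that $|Y_r|\le80M|Y'|$. For $y\in Y'$, let $U$ be the ambient closed ball of radius $2r$ about $y$. Call a piece *inner* if it lies in $U$. We allow two kinds of move:

- delete some inner pieces, leaving a connected family that still meets $U$;
- replace some inner pieces by their union.

The balls $U$ are disjoint, so a move for one ball does not affect the pieces that meet another. Making one move for each $y\in Y'$ in turn yields a $16r$-skeleton. It remains to show that for each $y$ some move saves at least $\delta$. Assuming that none does, we show that $B(y,r)$ is $\epsilon$-flat, a contradiction.

Take a spanning tree of the intersection graph. Repeatedly delete inner leaves, as long as more than one piece remains. The deleted pieces cost less than $\delta$, so every point of $B(y,r)$ is within $2\delta$ of a remaining piece. If just one piece remains, then $B(y,r)$ has diameter at most $5\delta$ and is $\epsilon$-flat.

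Otherwise no leaf is inner. Start at a remaining piece within $2\delta$ of $y$, and follow the tree in two directions, stopping just before the first pieces that are not inner. This gives a chain $K_1,\dots,K_n$ of distinct inner pieces, consecutive ones intersecting, with cost $\Gamma\ge4r-8\delta$.

Merging all inner pieces saves less than $\delta$, so they cost at most $4r+\delta$. Those outside the chain therefore cost at most $9\delta$. By connectivity, every point of $B(y,r)$ is within $10\delta$ of the chain.

Let $\psi_i=\sum_{k\le i}\mathrm{diam}\,K_k$. For $p\in K_i$ and $p'\in K_j$ with $i\le j$, we have $d(p,p')\le\psi_j-\psi_i+\delta$. Merging the chain saves less than $\delta$, so it contains two points more than $\Gamma-\delta$ apart. Their pieces have $\psi$-values within $2\delta$ of 0 and of $\Gamma$ respectively. Traveling between them by way of $p$ and $p'$ gives
$$\Gamma-\delta\le(\psi_i+3\delta)+d(p,p')+(\Gamma-\psi_j+3\delta).$$
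So $d(p,p')\ge\psi_j-\psi_i-7\delta$. Map each point of $B(y,r)$ to the $\psi$-value of a nearest piece of the chain. This distorts distances by at most $27\delta\le\epsilon r$. □

## B Proof of Lemma 5

We treat the conditions in the definition of $\Omega$ separately.

The longest vertex-free subinterval of $I$ belongs to a step of $P$, say of length $h$, that has an endpoint in $I$. Charge $\min(h,|I|)^2/|I|$ to this step. A step is charged by at most $2N$ intervals of each length, so its total charge is $O(Nh)$. These charges sum to $O(N\ell)$.

For the other conditions, rescale so that $\ell=1/8$, and extend the path and $f$ by constants outside $[0,\ell]$. Each $I$ lies in an interval of length between $3|I|$ and $6|I|$ taken from the dyadic grid or from its translate by $1/3$. Each such interval is used $O(N)$ times. We apply the following claim to the $O(1)$ unit intervals of these grids that meet $[0,\ell]$, once with $\delta=d$, and once with
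$$\delta(\alpha,\beta)=\tfrac12\,|f(\beta)+\beta-f(\alpha)-\alpha|.$$
Since $f(\alpha)+\alpha$ is nondecreasing, this proves the lemma.

**Claim 13** *Let $\delta$ be a pseudometric on $[0,1]$ with $\delta(\alpha,\beta)\le|\alpha-\beta|$. For a dyadic interval $I=[a,b]$, put $v_I=\delta(a,b)/|I|$, and let $\Delta(I)$ be the maximum of $|\delta(\alpha,\beta)-v_I(\beta-\alpha)|$ over $\alpha\le\beta$ in $I$. Then $\sum_I\Delta(I)^2/|I|\lesssim1$.*

**Proof:** Let $v_n$ be the function equal to $v_I$ on each dyadic $I$ of length $2^{-n}$. Then $0\le v_n\le1$. By the triangle inequality, the average of $v_{n+k}$ over such an $I$ is at least $v_I$. Hence $\|v_{n+k}-v_n\|_2^2\le\|v_{n+k}\|_2^2-\|v_n\|_2^2$, and
$$\sum_n\|v_{n+k}-v_n\|_2^2\le k.\tag{18}$$

For $I=[a,b]$ of length $2^{-n}$, let
$$U(I)=\sum_{k\ge1}2^{-k}|I|\,\|v_{n+k}-v_n\|_{L^\infty(I)}\le\sum_{k\ge1}(2^{-k}|I|)^{1/2}\,\|v_{n+k}-v_n\|_{L^2(I)}.$$
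Decompose $[\alpha,\beta]\subseteq I$ into maximal dyadic intervals, at most two of each length. This gives $\delta(\alpha,\beta)\le v_I(\beta-\alpha)+2U(I)$. The same bound for $[a,\alpha]$ and $[\beta,b]$ gives
$$\delta(\alpha,\beta)\ge\delta(a,b)-\delta(a,\alpha)-\delta(\beta,b)\ge v_I(\beta-\alpha)-4U(I).$$
So $\Delta(I)\le4U(I)$. By the Cauchy–Schwarz inequality and (18),
$$\sum_I\frac{\Delta(I)^2}{|I|}\lesssim\sum_{k\ge1}2^{-k/2}\sum_n\|v_{n+k}-v_n\|_2^2\le\sum_{k\ge1}k2^{-k/2}\lesssim1.\qquad\Box$$

## C Proof of Lemma 10

Clearly $\rho\le q$. We prove the other inequality by induction on the finitely many values of $\rho(x,y)$.

Take a shortest path from $x$ to $y$ with edge lengths $q$. The claim holds for the endpoints of each of its proper subpaths. Put $s=d(x,y)$ and $W_*=W(x,s)$. Every vertex $p$ of the path is within $2s$ of $x$, since otherwise
$$\rho(x,y)\ge\rho(x,p)\ge0.99\,q(x,p)\ge(1.98-O(\lambda))\,sW_*>q(x,y).$$
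Hence any two vertices satisfy
$$\rho(p,p')\le q(p,p')\le(1+O(\lambda))\,W_*\,d(p,p').\tag{19}$$

We now coarsen the path until it is straight. For a vertex $p$, let $t(p)$ be the least $r\ge0$ with $W(p,r)\ge0.99W_*$. By (14), $t(p)\le10^{-4}s$ when $\lambda$ is small. Starting at $x$, move from the current vertex $p$ to the first later vertex $p'$ with $d(p,p')>t(p)$, and stop when there is none. The resulting path $P$ ends within $10^{-4}s$ of $y$, so its length is $\ell\ge0.9999s$.

Call a step $(p,p')$ of $P$ *long* if $d(p,p')\ge1000\,t(p)$, and *short* otherwise.

For a long step, the vertex $p''$ preceding $p'$ on the original path is within $t(p)$ of $p$. So
$$\rho(p,p')\ge q(p'',p')\ge(0.999-O(\lambda))\,d(p,p')\,W(p,d(p,p')).\tag{20}$$
For a short step, $d(p,p')<s$, so the induction hypothesis applies to $(p,p')$. Moreover,
$$W(p,d(p,p'))\approx W(p,t(p)/2)<0.99W_*.\tag{21}$$

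In both cases $W(p,d(p,p'))\ge0.99W_*$, and therefore $\rho(p,p')\ge(0.98-O(\lambda))W_*d(p,p')$. Since $\rho$ is additive along a shortest path, (19) shows that $P$ is straight.

For a step $(p,p')$, let $G(p)$ be the sum of $a_j^2\chi_j(p)$ over $j\in J$ with $d(p,p')<r_j\le s/2$. Since $W(p,s/2)\approx W_*$,
$$W(p,d(p,p'))\ge(1-O(\lambda)-\lambda G(p))\,W_*.\tag{22}$$
By straightness, the steps shorter than $r_j$ that start in $B(x_j,r_j/4)$ have total length at most $2r_j$. As $s/2\le\ell$, admissibility gives
$$\sum_{\text{steps}}d(p,p')\,G(p)\le2\ell.\tag{23}$$

By (21) and (22), a short step has $\lambda G(p)\ge0.005$. So (23) shows that the short steps have total length $O(\lambda)\ell$. Summing (20) over the long steps, and using (22) and (23), we obtain
$$\rho(x,y)\ge(0.999-O(\lambda))\,\ell\,W_*\ge0.99\,q(x,y)$$
when $\lambda$ is small. This completes the induction. □
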